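# A three-observation threshold for the empirical Bayes estimation of bounded parameters of α-stable distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods can estimate the four parameters of an α-stable distribution from small samples, but their accuracy depends on the prior. When many individuals are observed, the prior may be learned from the population. The smallest number of observations per individual that makes this possible is determined, for arbitrary priors with bounded scale and location. It is shown that two observations are not enough: at every rational index other than 1 and 2, there are mutually singular priors that produce the same distribution of pairs. At index 1/2 they force a positive excess mean square error for skewness, scale and location, however large the population. It is then proved that three observations determine the joint distribution of all four parameters over the whole range $0<\alpha\le2$, except for the skewness of Gaussian components, which has no effect on the data. In the absence of such components, the error of the estimator that knows the prior is attained asymptotically. Finally, it is shown that with three observations and $N$ individuals the worst-case excess error is larger than $N^{-1}$ times any power of $\log N$, even on compact boxes of parameters with $1<\alpha<2$.

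## 1. Introduction

### 1.1. α-stable distributions

Stable distributions are a standard model for skewed and heavy-tailed data [1]. They are described by a vector $\theta=[\alpha,\beta,\gamma,\delta]^\top$, whose entries are the index $\alpha\in(0,2]$, the skewness $\beta\in[-1,1]$, the scale $\gamma>0$ and the location $\delta\in\mathbb R$. We use the 0-parameterization, which is continuous in $\theta$. For $\alpha\ne1$, put
$$
\tau=\tan\frac{\pi\alpha}{2},\qquad \zeta=\delta-\beta\gamma\tau,\qquad c=\gamma^\alpha(1-i\beta\tau).
$$
The characteristic function satisfies $\Phi_\theta(-u)=\overline{\Phi_\theta(u)}$ and, for $u>0$,
$$
\Phi_\theta(u)=\begin{cases}\exp\{i\zeta u-cu^\alpha\},&\alpha\ne1,\\ \exp\{i\delta u-\gamma u-\frac{2i}{\pi}\beta\gamma u\log(\gamma u)\},&\alpha=1.\end{cases}\tag{1}
$$
Note that $\operatorname{Re}c>0$, and that $(\alpha,\zeta,c)$ determines $\theta$ when $\alpha\notin\{1,2\}$. At $\alpha=2$ the distribution is Gaussian and does not depend on $\beta$.

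### 1.2. Parameter estimation from small samples

Koblents, Míguez, Rodríguez and Schmidt [2] approximate the posterior distribution of $\theta$ with a nonlinear population Monte Carlo (NPMC) scheme. They are motivated by a population of fish, each with its own parameter vector and about 30 recorded displacements. Their simulations reproduce this structure: many vectors $\theta$ are drawn from a distribution with bounded support, and $T=30$ observations are generated from each. The best results, including those in the comparison with frequentist methods, use this generating distribution as the prior. With a broader prior, the errors for $\gamma$ and $\delta$ are markedly larger.

The posterior mean under the generating distribution minimizes the average mean square error (MSE). Hence, apart from numerical error, that benchmark cannot be improved. One can only try to reach it with less information. We ask how far $T$ can be reduced if the benchmark, for that value of $T$, has to be reached without knowing the prior.

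This is an empirical Bayes problem [3]. For Gaussian means and Poisson rates with compactly supported priors, the excess MSE with $N$ individuals is $N^{-1}$ up to logarithmic factors [4, 5, 6]. The method in [7] uses replicates to dispense with a parametric likelihood, but it estimates conditional means and its guarantees require second moments, which stable distributions lack when $\alpha<2$.

The first obstacle is the identifiability of the prior. The classical criteria in [8] concern mixtures over one parameter. In [9], mixtures of symmetric stable distributions with varying index are shown to be identifiable, provided that they have finitely many components. For grouped observations, $2k-1$ observations per group identify any mixture of $k$ components [10], and a general theory for finite mixtures of parametric kernels is developed in [11]. These results do not cover continuous priors such as those of [2]. A different threshold between two and three observations appears in [12], for exchangeable sequences whose joint distribution is isotropic stable. Those sequences are conditionally Gaussian, with only the variance random. We are not aware of an earlier result showing that any finite $T$ identifies a general prior on the four stable parameters.

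### 1.3. Contributions and organization of the paper

For priors with bounded scale and location, we show that the threshold is $T=3$. We construct priors that cannot be distinguished with two observations, and derive a lower bound on the excess MSE that does not decrease with $N$. We then prove that three observations identify the prior, up to the irrelevant value of $\beta$ at $\alpha=2$. Thus a three-dimensional data distribution determines a four-dimensional mixing distribution. The index and the scale may approach zero, as they do in [2].

The gap between these dimensions has a cost. For $T=3$, we prove that the nearly parametric rates of [4, 5, 6] are impossible, already on compact boxes with $1<\alpha<2$.

Section 2 describes the model and an estimator. The results are stated and discussed in Section 3, and Section 4 concludes. The proofs are in the appendices.

## 2. Model and algorithm

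### 2.1. Empirical Bayes inference in α-stable models

Fix finite constants $\Gamma,\Delta>0$. Throughout the paper, a *prior* is a Borel probability measure on
$$
\mathsf S=(0,2]\times[-1,1]\times(0,\Gamma]\times[-\Delta,\Delta].
$$
All the priors used in [2] are of this kind. Let $f_\theta$ be the stable density. For $\mathbf y\in\mathbb R^T$ and a finite signed measure $\rho$ on $\mathsf S$, write
$$
F_\theta(\mathbf y)=\prod_{t=1}^Tf_\theta(y_t),\qquad F_\rho(\mathbf y)=\int F_\theta(\mathbf y)\,\rho(d\theta).
$$
We denote by $g\rho$ the measure with density $g$ with respect to $\rho$, and by $\|\rho\|$ the total variation norm.

Individuals $n=0,\dots,N$ have independent parameter vectors drawn from an unknown prior $G$. Each provides a vector $\mathbf y_n$ of $T$ conditionally i.i.d. observations, so $\mathbf y_n$ has density $F_G$. We estimate the parameter $\theta$ of individual 0. If $G$ were known, the optimal estimator of the $k$-th entry would be $\bar\theta_{k,G}(\mathbf y_0)$, where
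$$
\bar\theta_{k,G}=F_{\theta_kG}/F_G .
$$
Where this ratio is undefined, we use the $k$-th entry of a fixed point of $\mathsf S$.

The excess MSE, or *regret*, of an estimator $\hat\theta$ based on all the data is
$$
R_k(\hat\theta,G)=\mathbb E(\hat\theta_k-\theta_k)^2-\mathbb E(\bar\theta_{k,G}-\theta_k)^2
=\mathbb E\int(\hat\theta_k-\bar\theta_{k,G})^2F_G\,d\mathbf y_0.\tag{2}
$$
The last expectation is over $\mathbf y_1,\dots,\mathbf y_N$.

### 2.2. Minimum distance method

For the positive results we use the classical plug-in construction [3, 13]. Let $\operatorname{dist}(P,Q)$ be the $L^2$ distance between the characteristic functions of $P$ and $Q$, under the standard Gaussian measure on $\mathbb R^T$. This distance metrizes weak convergence. Fix a weakly dense sequence of priors.

**Algorithm 1.**

1. Form the empirical distribution $P_N$ of $\mathbf y_1,\dots,\mathbf y_N$.
2. Let $\hat G_N$ be the first prior in the sequence for which $\operatorname{dist}(F_{\hat G_N},P_N)$ is within $1/N$ of the infimum over all priors.
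3. Return $\hat\theta_k=\bar\theta_{k,\hat G_N}(\mathbf y_0)$, $k=1,\dots,4$.

## 3. Number of observations per individual

### 3.1. Performance with two observations

**Theorem 1.** *Let $T=2$.*

*(a) For every rational $\alpha_0\in(0,2)\setminus\{1\}$, there are mutually singular priors $G_+$ and $G_-$, with compact supports in $\{\alpha=\alpha_0\}$, such that $F_{G_+}=F_{G_-}$.*

*(b) For $\alpha_0=1/2$, they can be chosen to have different means of $\beta$ and to satisfy, for some $\kappa>0$,*
$$
R_k(\hat\theta,G_+)+R_k(\hat\theta,G_-)\ge\kappa,\qquad k=2,3,4,
$$
*for every $N$ and every estimator $\hat\theta$.*

Appendix A contains the proof. The example at $\alpha=1/2$ is explicit. If $c=s+it$, the joint characteristic function of two observations is annihilated by
$$
(\partial_s^2+\partial_t^2)(\partial_\zeta-\partial_s\partial_t).
$$
We apply the adjoint operator to a smooth bump function and normalize the positive and negative parts of the result. Differential equations in the parameters are a known obstruction to identifiability, the usual example being the heat equation for Gaussian location-scale mixtures (see [14]). Here the obstruction persists when the observation is replicated.

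### 3.2. Performance with three observations

**Theorem 2.** *Let $G$ and $G'$ be priors on $\mathsf S$.*

*(a) If $F_G=F_{G'}$ for $T=2$, then $G$ and $G'$ coincide on $\{\alpha\notin\mathbb Q\}$.*

*(b) If $F_G=F_{G'}$ for $T=3$, then $G$ and $G'$ coincide on $\{\alpha<2\}$, and their restrictions to $\{\alpha=2\}$ have the same $(\gamma,\delta)$-marginal.*

The proof, in Appendix B, expands (1) in the powers $u^{m+j\alpha}$. Since $\alpha$ is random, infinitely many indices can contribute to the same power, and the coefficients are unbounded near $\alpha=1$. In part (b), one observation is used to select a discrete set of indices. The other two separate these indices through their rates of growth at complex frequencies.

**Corollary 1.** *Let $T\ge3$. For every prior $G$ on $\mathsf S$ with $G(\alpha=2)=0$, Algorithm 1 satisfies*
$$
R_k(\hat\theta,G)\to0\quad\text{as }N\to\infty,\qquad k=1,\dots,4.
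$$
*The convergence is uniform over the priors supported in a fixed compact subset of $\mathsf S\cap\{\alpha<2\}$. For $T=2$, it holds for each fixed $G$ with $G(\alpha\in\mathbb Q)=0$.*

This is proved in Appendix C. In particular, the loss of average accuracy caused by the broad prior in [2] can be removed asymptotically by pooling individuals.

### 3.3. Lower bounds on the rate of convergence

Let $W_1$ denote the Wasserstein distance of order 1.

**Theorem 3.** *Let $T=3$, and let $B\subset\mathsf S$ be a compact box with nonempty interior on which $1<\alpha<2$ and $|\beta|<1$. There is $\kappa>0$ such that, for all sufficiently large $N$,*
$$
\inf_{\hat G}\sup_{G:\,G(B)=1}\mathbb E\,W_1(\hat G,G)\ge\frac{\kappa}{(\log N\,\log\log N)^{3/4}}\tag{3}
$$
*and*
$$
\inf_{\hat\theta}\sup_{G:\,G(B)=1}\sum_{k=1}^4R_k(\hat\theta,G)\ge\frac1N\exp\left\{\frac{\kappa(\log N)^{1/4}}{(\log\log N)^{3/4}}\right\}.\tag{4}
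$$

The proof is in Appendix D. The exponent $3/4$ is the number of observations divided by the number of parameters. The left-hand side of (4) tends to zero by Corollary 1, but it exceeds $N^{-1}(\log N)^A$ for every fixed $A$ and large $N$.

### 3.4. Remarks

Theorem 1 does not depend on allowing priors with an atom in $\alpha$. Projecting an estimator onto the closure of $\mathsf S$ can only reduce its error. For a bounded estimator and fixed $N$, the regret is weakly continuous in $G$, by the $L^1$ continuity shown in Appendix C. Hence, for $T=2$, the supremum of $R_k$, $k=2,3,4$, over priors with a density is at least half the constant in Theorem 1(b), for every $N$. The last assertion of Corollary 1 therefore cannot be made uniform.

The lower bounds apply to every estimator, including NPMC with any data-driven prior. Corollary 1 concerns exact posterior means and large $N$. It does not address computational cost, and it gives no guarantee for a population as small as the 21 fish of [2]. We do not claim that the rates in Theorem 3 are sharp. Our proof of Theorem 2 uses the upper bounds on $\gamma$ and $|\delta|$.

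## 4. Conclusions

We have determined how far the number of observations per individual can be reduced in the setting of [2] when the prior has to be learned. With two observations, some priors leave an excess error that no population size removes. With three, every prior with bounded scale and location is identifiable, up to the skewness of its Gaussian components. If there are no such components, the known-prior MSE is attained in the limit. At this threshold, however, the worst-case convergence is slower than in the Gaussian and Poisson models.

## Appendix A. Proof of Theorem 1

On the slice $\{\alpha=\alpha_0\}$ we use the smooth coordinates $(\zeta,s,t)$, where $c=s+it$. By (1),
$$
E_u:=\Phi_\theta(u_1)\Phi_\theta(u_2)=\exp(\xi_1\zeta+\xi_2s+\xi_3t),\qquad \xi=(iU,-X,-iY),
$$
where
$$
U=u_1+u_2,\qquad X=\sum_{j=1}^2|u_j|^{\alpha_0},\qquad Y=\sum_{j=1}^2\operatorname{sign}(u_j)|u_j|^{\alpha_0}.
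$$

Write $\alpha_0=p/q$. In each quadrant, the three entries of $\xi$ are polynomials in the two variables $|u_j|^{1/q}$, so they satisfy a nontrivial polynomial relation. Multiply the four relations together, and multiply the result by the polynomial with conjugate coefficients. This gives a nonzero real polynomial $\ell$ with $\ell(\xi)=0$ for all $u\in\mathbb R^2$.

Let $\chi$ be a smooth probability density with compact support in the interior of the slice. Let $\nu$ have density $\ell(-\partial)\chi$. This measure is nonzero, since its Fourier transform is the product of two nonzero entire functions. Integration by parts gives
$$
\int gE_u\,d\nu=\int E_u\,[\ell(\xi+\partial)g]\,\chi\tag{A.1}
$$
for smooth $g$. Taking $g=1$ shows that $F_\nu=0$, and in particular that $\nu$ has total mass zero. Its normalized positive and negative parts prove (a).

For $\alpha_0=1/2$, we have $X^2=Y^2$ when $u_1u_2\ge0$, and $U=XY$ when $u_1u_2\le0$. We can therefore take
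$$
\ell(\xi)=(\xi_2^2+\xi_3^2)(\xi_1-\xi_2\xi_3).
$$
The original parameters are $\beta=-t/s$, $\gamma=s^2$ and $\delta=\zeta-st$. At $u=0$, (A.1) gives
$$
\int\beta\,d\nu=-6\int s^{-4}\chi\ne0.
$$

Next take $u=(4\epsilon^2,-\epsilon^2)$ with $\epsilon>0$, so that $\xi=(3i\epsilon^2,-3\epsilon,-i\epsilon)$. Denoting partial derivatives by subscripts, at this point
$$
\ell_1=8\epsilon^2,\qquad \ell_2,\ell_3=O(\epsilon^3),\qquad \ell_{22}=-12i\epsilon^2,\qquad \ell_{23}=-24\epsilon^2 .
$$
Consequently,
$$
\int\gamma E_u\,d\nu=-12i\epsilon^2+O(\epsilon^3),\qquad \int\delta E_u\,d\nu=32\epsilon^2+O(\epsilon^3).
$$

Thus $F_{\theta_k\nu}\ne0$ for $k=2,3,4$, and the corresponding posterior means differ on a set of positive probability. The data have the same distribution under both priors, so (2) yields
$$
R_k(\hat\theta,G_+)+R_k(\hat\theta,G_-)\ge\frac12\int(\bar\theta_{k,G_+}-\bar\theta_{k,G_-})^2F_{G_+}>0.
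$$
The right-hand side does not depend on $N$ or $\hat\theta$. $\Box$

## Appendix B. Proof of Theorem 2

We use three classical facts. The first two are forms of the Phragmén–Lindelöf principle [15, Ch. V].

- A holomorphic function of exponential type in a quadrant that is bounded on the boundary is bounded throughout.
- In a horizontal right half-strip of width $\pi/\alpha$, a holomorphic function of growth $O(\exp(Ce^{\alpha'\operatorname{Re}v}))$, with $\alpha'<\alpha$, is bounded by its supremum on the boundary.
- Let $D$ be a tempered distribution supported in $[0,\infty)$. If $e^{-Kv}\langle D,e^{xv}\rangle$ is polynomially bounded on $\operatorname{Re}v<0$, then $D$ is supported in $[K,\infty)$ [16, §7.4].

Constants $C$ may change from line to line. The functions $\zeta$ and $c$ are bounded on any part of $\mathsf S$ where $\alpha$ stays away from 1.

### B.1. Two preliminary lemmas

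For $\alpha\ne1$ and $a>0$,
$$
\Phi_\theta(a)=\sum_{m,j\ge0}A_{m,j}\,a^{m+j\alpha},\qquad A_{m,j}=\frac{(i\zeta)^m(-c)^j}{m!\,j!}.
$$
Let $\Omega=(0,\infty)\setminus\mathbb Z$. For a bounded real Borel function $\chi$ with compact support in $\Omega$, define
$$
P_\chi(\theta)=\sum_{m,j\ge0}A_{m,j}\,\chi(m+j\alpha),
$$
with $P_\chi=0$ at $\alpha=1$.

Suppose that the support of $\chi$ lies in $(0,K)$, with $K$ an integer, and has distance $\eta>0$ from $\mathbb Z$. A nonzero term with $\alpha\ge1/2$ must have $j<2K$ and $j|\alpha-1|\ge\eta$. Thus all terms vanish for $\alpha$ near 1, and the sum of their absolute values is bounded on $\mathsf S$.

**Lemma 1.** *Let $\rho$ be a finite complex measure on $\mathsf S$. If $\int\Phi_\theta(a)\,d\rho=0$ for all $a>0$, then $\int P_\chi\,d\rho=0$ for all such $\chi$.*

*Proof.* The map $\chi\mapsto\int P_\chi\,d\rho$ is a Radon measure on $\Omega$, so we may assume that $\chi$ is smooth. Define a distribution $D_\theta$, supported in $\{1,\alpha\}$, by
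$$
\langle D_\theta,g\rangle=i\delta g(1)-\gamma^\alpha g(\alpha)-i\beta\tau\,[\gamma g(1)-\gamma^\alpha g(\alpha)],
$$
taking the limit at $\alpha=1$. Then $\psi_\theta(v)=\langle D_\theta,e^{xv}\rangle$ satisfies $\Phi_\theta(e^v)=\exp\psi_\theta(v)$.

For $\alpha<1/2$, the $D_\theta$ are measures of uniformly bounded total variation. For $\alpha\ge1/2$,
$$
|\langle D_\theta,g\rangle|\le C\|g\|_{C^1[1/2,2]},
$$
because $(\alpha-1)\tau$ is bounded, as are $\gamma^x$ and $\gamma^x\log\gamma$ for $x\in[1/2,2]$. Therefore
$$
D=\int_{\alpha<1/2}\sum_{n\ge0}\frac{D_\theta^{*n}}{n!}\,d\rho+\int_{\alpha\ge1/2}\sum_{n<2K}\frac{D_\theta^{*n}}{n!}\,d\rho
$$
is the sum of a finite measure and a compactly supported distribution, both on $[0,\infty)$. Its transform $\hat D(v)=\langle D,e^{xv}\rangle$ is $O((1+|v|)^{2K})$ on $\operatorname{Re}v\le0$.

For real $v\le0$ and $\alpha\ge1/2$, we have $|\psi_\theta(v)|\le C(1+|v|)e^{v/2}$. For such $v$, the hypothesis gives
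$$
\hat D(v)=-\int_{\alpha\ge1/2}\sum_{n\ge2K}\frac{\psi_\theta(v)^n}{n!}\,d\rho=O\big((1+|v|)^{2K}e^{Kv}\big).
$$
Thus $e^{-Kv}(1-v)^{-2K}\hat D(v)$ is bounded on the imaginary axis and on the negative real axis. It has exponential type, so it is bounded in both left quadrants. Hence $D$ is supported in $[K,\infty)$, and $\langle D,\chi\rangle=0$.

It remains to check that $\langle D,\chi\rangle=\int P_\chi\,d\rho$. For $\alpha\ne1$, $D_\theta^{*n}/n!$ is the sum of the masses $A_{m,j}$ at the points $m+j\alpha$, over $m+j=n$. For $\alpha=1$, it is supported at the integer $n$. The terms omitted from $D$ are supported in $[K,\infty)$, where $\chi$ vanishes. $\Box$

**Lemma 2.** *(a) Let $\sigma$ be a complex measure with compact support in $\mathbb R$. If $|\int x^n d\sigma|^{1/n}\to0$, or equivalently if its Laplace transform has exponential type zero, then $\sigma$ is concentrated at 0.*

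*(b) Let $\rho$ be a finite real measure on a part of $\mathsf S$ where $\alpha$ stays away from 1. Suppose that, for all integers $m\ge0$ and $h\ge1$,*
$$
\Big|\int\zeta^mc^{k+h}\bar c^{\,k}\,d\rho\Big|^{1/k}\to0
$$
*along some infinite arithmetic progression of $k$. Then the image of $\rho$ under $(\zeta,c)$ is zero.*

*Proof.* (a) The expansion at infinity of the Cauchy transform of $\sigma$ converges on $\mathbb C\setminus\{0\}$. By Stieltjes inversion, $\sigma$ vanishes away from 0.

(b) Write the progression as $k=k_0+rn$. Apply (a) to the image of $\zeta^mc^h|c|^{2k_0}\rho$ under $|c|^{2r}$. Since $c\ne0$, this image is zero. Hence
$$
\int\zeta^m g(|c|)e^{ih\arg c}\,d\rho=0
$$
for every real $g\in C_c(0,\infty)$. By conjugation, this holds for all $h\ne0$.

The image of $\zeta^mg(|c|)\rho$ under $\arg c$ is therefore a multiple of the uniform measure on the circle. It is concentrated on $(-\pi/2,\pi/2)$, so it is zero. Polynomial approximation in the bounded variable $\zeta$ completes the proof. $\Box$

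### B.2. Irrational indices

Let $\nu=G-G'$, and assume that $\int\Phi_\theta(a)\Phi_\theta(-d)\,d\nu=0$ for all $a,d>0$. Applying Lemma 1 in $a$, and its complex conjugate in $d$, gives $\int P_\chi\overline{P_{\chi'}}\,d\nu=0$. It follows that
$$
\sum_{m',j',n',k'\ge0}\int_{\alpha'\ne1} A_{m',j'}\overline{A_{n',k'}}\;\mathbf 1_E(m'+j'\alpha',\,n'+k'\alpha')\,\nu(d\theta')=0\tag{B.1}
$$
for every relatively compact Borel set $E\subset\Omega^2$.

Fix a compact interval $I\subset(0,2)\setminus\{1\}$, a Borel set $J\subset I\setminus\mathbb Q$, an integer $m\ge0$ and coprime integers $j,k\ge1$. Suppose first that $j\alpha$ and $k\alpha$ stay away from $\mathbb Z$ on $J$, and take
$$
E=\{(m+j\alpha,\,k\alpha):\alpha\in J\}.
$$
A contribution to (B.1) requires that $\alpha'$ be irrational, that $j',k'\ge1$, and that
$$
k(m'+j'\alpha')-j(n'+k'\alpha')=km.
$$
Thus $kj'=jk'$ and $k(m'-m)=jn'$. By coprimality,
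$$
(j',k')=r(j,k),\qquad (m'-m,n')=l(j,k),\qquad l+r\alpha'\in J,
$$
with integers $r\ge1$ and $l\in\{0,1\}$.

All these $\alpha'$ stay away from 1, since either $\alpha'\in I$ or $\alpha'\le\frac12\max I<1$. Hence $|\zeta|,|c|\le C$ in every contributing term, with $C\ge1$ independent of $J,m,j,k$.

Put $\eta=C^{j+k}/(j!\,k!)$. The term indexed by $(r,l)$ has modulus at most $\|\nu\|C^m\eta^{r+l}$. If $\eta\le1/2$, the terms other than $(1,0)$ total at most $4\|\nu\|C^m\eta^2$. Isolating the term $(1,0)$ gives
$$
\Big|\int_{\alpha\in J}\zeta^mc^j\bar c^{\,k}\,d\nu\Big|\le4\|\nu\|\,m!\,C^m\,\frac{C^{2(j+k)}}{j!\,k!}.\tag{B.2}
$$
Any Borel set $J\subset I\setminus\mathbb Q$ is an increasing union of sets of the kind just considered, so (B.2) holds for all of them.

Given $h\ge1$, take $j=k+h$ with $k\equiv1\pmod h$. These integers are coprime. By (B.2) and Lemma 2(b), the image of $\mathbf 1_J(\alpha)\nu$ under $(\zeta,c)$ is zero. Since $I$ and $J$ are arbitrary, $\nu$ vanishes on $\{\alpha\notin\mathbb Q\}$. This proves part (a).

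### B.3. Separation of the rational indices

Assume from now on that
$$
\int\Phi_\theta(a)\Phi_\theta(b)\Phi_\theta(-d)\,d\nu=0,\qquad a,b,d\ge0.\tag{B.3}
$$
By part (a), $\nu=\sum_{\alpha\in\mathbb Q}\nu_\alpha$, where $\nu_\alpha$ is the restriction of $\nu$ to the slice with index $\alpha$.

Fix a rational $x\in\Omega$, and put
$$
P_x=\sum_{m+j\alpha=x}A_{m,j},\qquad I_x=\Big\{\frac{x-m}{j}:m\ge0,\ j\ge1\Big\}\cap(0,2].
$$
The set $I_x$ is a decreasing sequence tending to zero, and it does not contain 1. Thus $\zeta$, $c$ and $P_x$ are bounded on $\{\alpha\in I_x\}$. For $\alpha\in I_x$, define the entire function
$$
H_\alpha(v,w)=\int P_x\exp\{i\zeta(e^v-e^w)-ce^{\alpha v}-\bar ce^{\alpha w}\}\,d\nu_\alpha .
$$
Lemma 1, with $\rho=\Phi_\theta(b)\Phi_\theta(-d)\nu$ and $\chi=\mathbf 1_{\{x\}}$, gives $\sum_{\alpha\in I_x}H_\alpha=0$ on $\mathbb R^2$. The series converges locally uniformly on $\mathbb C^2$, so the identity holds there too.

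**Lemma 3.** *Fix integers $k\ge0$ and $l$, and let $h_\alpha(v)=(\partial_w^kH_\alpha)(v,v+2\pi il)$. For each $\alpha\in I_x$,*
$$
|h_\alpha(v)|\le Ce^{k\max(1,\alpha)\operatorname{Re}v},\qquad \operatorname{Re}v\ge0.\tag{B.4}
$$

*Proof.* Differentiation gives
$$
h_\alpha(v)=\int P_x\,Q_k\big(\zeta e^v,\bar ce^{\alpha(v+2\pi il)}\big)\exp\big\{-2\operatorname{Re}(ce^{-\pi il\alpha})\,e^{\alpha(v+\pi il)}\big\}\,d\nu_\alpha.\tag{B.5}
$$
Here $Q_k(y,z)$ equals $(-iy-\alpha z)^k$ plus terms of lower total degree, and its coefficients are bounded uniformly in $\alpha$.

The exponential in (B.5) has modulus 1 on the horizontal lines where $\cos(\alpha(\operatorname{Im}v+\pi l))=0$. These lines are $\pi/\alpha$ apart. Thus (B.4) holds, with a single constant, on all of them and on the imaginary axis.

We now use induction along the decreasing sequence $I_x$. The finitely many functions with index larger than $\alpha$ already satisfy (B.4). If $\alpha'<\alpha$ is the next index, (B.5) bounds the sum of all those with smaller index by $C\exp(Ce^{\alpha'\operatorname{Re}v})$. Since the functions sum to zero, $h_\alpha$ obeys a bound of the same form.

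The Phragmén–Lindelöf principle, applied to $e^{-k\max(1,\alpha)v}h_\alpha(v)$ in each half-strip, now gives (B.4). $\Box$

### B.4. Rational indices below 1

Let $\alpha=p/q<1$ be in lowest terms, and let $x\in\Omega$ be such that $\alpha\in I_x$. Then $H_\alpha$ is an entire function of $X=e^{v/q}$ and $Y=e^{w/q}$. Write its expansion in homogeneous polynomials as
$$
H_\alpha=\sum_{n\ge0}X^nr_n(Y/X),\qquad \deg r_n\le n.
$$
The coefficient of $X^n$ in $h_\alpha$ is $q^{-k}(z\,d/dz)^kr_n$, evaluated at $z=e^{2\pi il/q}$.

By (B.4), $h_\alpha$ is a polynomial in $X$ of degree at most $kq$. The coefficient of $X^n$ therefore vanishes whenever $k<n/q$. So $r_n$ vanishes to order at least $n/q$ at each $q$-th root of unity.

For $l=0$ we get more. Since $\operatorname{Re}c>0$, dominated convergence in (B.5) gives $h_\alpha=o(X^{kq})$ as $X\to+\infty$. Hence the coefficient also vanishes when $k=n/q$, and the order of the zero at 1 is strictly larger than $n/q$. The polynomial $r_n$ has more than $n$ zeros, counted with multiplicity. It follows that $H_\alpha=0$.

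Now consider the entire functions
$$
\Psi(z_1,z_2,z_3)=\int e^{i\zeta z_1-cz_2-\bar cz_3}\,d\nu_\alpha,
$$
$$
\Xi(X_1,X_2,Y)=\Psi(X_1^q+X_2^q-Y^q,\ X_1^p+X_2^p,\ Y^p).
$$
If $q\nmid n$, the coefficient of $X_1^n$ in $\Xi$ is either an empty sum or the function $H_\alpha$ associated with $x=n/q$. In both cases it vanishes. Thus $\Xi$ is unchanged when $X_1$ is multiplied by $\omega=e^{2\pi i/q}$. By symmetry, the same is true of $X_2$.

Multiplying both variables by $\omega$ gives
$$
\Psi(z_1,\omega^pz_2,z_3)=\Psi(z_1,z_2,z_3)
$$
on the range of the polynomial map that defines $\Xi$. Its Jacobian is not identically zero, because $p\ne q$. The range therefore contains an open set, and the identity holds on $\mathbb C^3$.

Comparing Taylor coefficients, we obtain $\int\zeta^mc^j\bar c^{\,k}d\nu_\alpha=0$ whenever $q\nmid j$. Lemma 2(b), with $k+h\equiv1\pmod q$, yields $\nu_\alpha=0$.

### B.5. Rational indices between 1 and 2

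Fix a rational $\alpha\in(1,2)$. Let $\mathcal N$ be the space of polynomials $P(\zeta,c,\bar c)$ such that the image of $cP\nu_\alpha$ under $c+\bar c$ is zero. It is closed under multiplication by $c+\bar c$.

We show that $\zeta^m\bar c^{\,k}\in\mathcal N$ by induction on $m+k$ and, for fixed $m+k$, on $k$. Since $c=(c+\bar c)-\bar c$, the induction hypothesis places every polynomial of total degree below $m+k$ in $\mathcal N$.

Take $x=m+\alpha$ and $l=0$. Any representation $x=m'+j\alpha$ has $j\ge1$ and
$$
m'+j-1=m-(j-1)(\alpha-1).
$$
Hence $-P_x/c$ equals $(i\zeta)^m/m!$ plus terms of total degree below $m$.

Expand the product $P_xQ_k$ in (B.5). The induction hypothesis removes every term except the one in $c\,\zeta^m\bar c^{\,k}$. Thus $h_\alpha(v)$ is a nonzero constant times $e^{k\alpha v}\mathcal L(e^{\alpha v})$, where
$$
\mathcal L(z)=\int c\,\zeta^m\bar c^{\,k}e^{-(c+\bar c)z}\,d\nu_\alpha .
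$$
By (B.4), the entire function $\mathcal L$ is bounded. Lemma 2(a), together with $c+\bar c>0$, gives $\zeta^m\bar c^{\,k}\in\mathcal N$.

All polynomials therefore belong to $\mathcal N$. In particular, all moments of $c\nu_\alpha$ in $(\zeta,c,\bar c)$ vanish. These variables are bounded and $c\neq0$, so $\nu_\alpha=0$.

### B.6. The indices 1 and 2

We are left with $\nu=\nu_1+\nu_2$. Fix $U\in\mathbb R$, and take $(a,b,d)=(r+U/2,\,0,\,r-U/2)$ in (B.3), with $r$ large. Then
$$
\int e^{i\delta U-\gamma^2U^2/2}e^{-2\gamma^2r^2}\,d\nu_2=-\int\Phi_\theta(r+U/2)\,\Phi_\theta(-r+U/2)\,d\nu_1 .
$$
By (1), the right-hand side continues analytically to $\{\operatorname{Re}r\ge0,\ |r|>|U|+2\}$, where it is $O(\exp(C|r|\log|r|))$. Every complex number of large modulus is the square of a point in this region. So the left-hand side has exponential type zero as a function of $r^2$.

By Lemma 2(a), the image of $e^{i\delta U}\nu_2$ under $\gamma$ is zero for every $U$. Thus the $(\gamma,\delta)$-marginal of $\nu_2$ is zero, and (B.3) holds for $\nu_1$ alone.

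At $\alpha=1$, put $t=2\beta\gamma/\pi$ and $\zeta'=\delta-t\log\gamma$. The coordinates $(\zeta',\gamma,t)$ are bounded and determine $\theta$. By (B.3), the entire function $\int e^{i\zeta'z_1-\gamma z_2-itz_3}d\nu_1$ vanishes at all points
$$
z=(a+b-d,\ a+b+d,\ a\log a+b\log b-d\log d),\qquad a,b,d>0.
$$
The Jacobian of this map has modulus $2|\log(a/b)|$, so these points contain an open subset of $\mathbb R^3$. The function vanishes identically, and $\nu_1=0$. $\Box$

## Appendix C. Proof of Corollary 1

Fourier inversion and Scheffé's lemma show that $\theta\mapsto F_\theta$ is continuous from $\mathsf S$ to $L^1$. Hence weak convergence $G_n\to G$ implies $F_{gG_n}\to F_{gG}$ in $L^1$ for every bounded continuous $g$.

For any two priors, we have almost everywhere
$$
(\bar\theta_{k,G'}-\bar\theta_{k,G''})F_{G''}=F_{\theta_k(G'-G'')}-\bar\theta_{k,G'}F_{G'-G''}.\tag{C.1}
$$
Therefore the bounded quantity $\int(\bar\theta_{k,G'}-\bar\theta_{k,G''})^2F_{G''}$ tends to zero when $G'$ and $G''$ converge weakly to the same prior.

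Next let $G$ satisfy the hypotheses, and suppose that $\operatorname{dist}(F_{G_n},F_G)\to0$. We claim that $G_n\to G$ weakly. To prove tightness, take $R>1$ and consider
$$
g_R(\theta)=|\Phi_\theta(1/R)|^2-|\Phi_\theta(R)|^2=e^{-2(\gamma/R)^\alpha}-e^{-2(\gamma R)^\alpha}\in[0,1].
$$
Convergence of the characteristic functions of pairs gives $\int g_R\,dG_n\to\int g_R\,dG$, and the limit tends to 1 as $R\to\infty$.

On the set $\{g_R\ge3/4\}$ we have $2(\gamma/R)^\alpha\le\log(4/3)$ and $2(\gamma R)^\alpha\ge\log4$. These inequalities bound $\alpha$, and then $\gamma$, away from zero, so the set is compact. Tightness follows from Markov's inequality. By Theorem 2, every limit point of $(G_n)$ equals $G$, which proves the claim.

Finally, for every prior $G$,
$$
\mathbb E\operatorname{dist}(P_N,F_G)^2\le\frac1N,\qquad \operatorname{dist}(F_{\hat G_N},F_G)\le2\operatorname{dist}(P_N,F_G)+\frac1N .
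$$
Under the hypotheses, the claim shows that $\hat G_N\to G$ weakly in probability. Then (2) and (C.1) give $R_k\to0$.

The same argument applies when the true prior depends on $N$ and converges weakly to such a $G$. Every sequence of priors on a fixed compact subset of $\mathsf S\cap\{\alpha<2\}$ has a subsequence of this kind, which proves uniformity. $\Box$

## Appendix D. Proof of Theorem 3

Constants in this appendix depend only on $B$, and $N$ is large. We use Le Cam's two-point bound [17, Ch. 2]. It states that if two data distributions are at total variation distance at most $1/2$, and their targets are at distance $s$ in some metric, then every estimator errs by at least $s/2$ with probability at least $1/4$ under one of them.

### D.1. A reference norm

There is $\eta>0$ such that $\operatorname{Re}(cu^\alpha)\ge|u|^\alpha/C$ for $\theta\in B$ and $|\arg u|\le\eta$. For $y\ne\zeta$, rotate the Fourier inversion integral to the ray $\arg u=-\eta\operatorname{sign}(y-\zeta)$. This gives
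$$
f_\theta(y)=\frac1\pi\operatorname{Re}\int e^{-iu(y-\zeta)}(e^{-cu^\alpha}-1)\,du\le C|y-\zeta|^{-1-\alpha},
$$
since the subtracted term has a purely imaginary integral. The densities are also uniformly bounded.

Choose $\theta^0\in B$ with the smallest index $\alpha^0$. Its skewness lies in $(-1,1)$, so $f_{\theta^0}(y)$ is bounded above and below by positive multiples of $(1+|y|)^{-1-\alpha^0}$ [1, Ch. 1]. Writing $F_0=F_{\theta^0}$, we obtain $F_\theta\le CF_0$ on $B$. Define
$$
\|g\|_*^2=\int g^2/F_0 .
$$
By the Cauchy–Schwarz inequality, $|\rho(B)|\le\|F_\rho\|_1\le\|F_\rho\|_*$ for every signed measure $\rho$ on $B$.

### D.2. A perturbation that is hard to detect

Put $\epsilon=N^{-36}$ and $L=\log(1/\epsilon)$. We first find a subspace $V\subset L^2(\mathbb R)$ of dimension $r\le CL\log L$ that lies within $C\epsilon$ of every $\Phi_\theta$, $\theta\in B$.

Outside $e^{-2L}\le|u|\le CL$, the $L^2$ norm of $\Phi_\theta$ is $O(\epsilon)$. The entire function $v\mapsto\exp(i\zeta e^v-ce^{\alpha v})$ is uniformly bounded on $\operatorname{Re}v\le0$. Because $\alpha^0>1$, it is also uniformly bounded on the strip $|\operatorname{Im}v|\le\eta$.

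Cover $[-2L,-1]$ by dyadic intervals $[-2^{j+1},-2^j]$, and cover $[-1,\log(CL)]$ by intervals of length $\eta$. There are $O(\log L)$ intervals. For each one, the function is uniformly bounded on the concentric disc whose radius is the length of the interval. Its Taylor polynomial of degree $n$ therefore has error $O(2^{-n})$ on the interval. Piecewise polynomials in $\log|u|$ of degree $O(L)$, on each half-line, form the required space $V$.

Let $\Pi$ be the orthogonal projection onto $V$. Choose an integer
$$
M\asymp(\log N\,\log\log N)^{3/4}\qquad\text{with}\qquad (M+1)^4>2r^3+1 .
$$
Consider real measures $\nu$ on the regular grid of $(M+1)^4$ points in $B$. The conditions
$$
\nu(B)=0,\qquad \int(\Pi\Phi_\theta)^{\otimes3}\,d\nu=0
$$
are at most $2r^3+1$ real linear equations. Hence they have a solution with $\|\nu\|=1$.

Plancherel's theorem gives $\|F_\nu\|_2\le C\epsilon$, and we also have $|F_\nu|\le CF_0$. Splitting the integral at the cube $[-R,R]^3$ yields
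$$
\|F_\nu\|_*^2\le C(R^9\epsilon^2+R^{-1}).
$$
With $R=\epsilon^{-1/9}$, we conclude that
$$
\|F_\nu\|_*\le CN^{-2}.\tag{D.1}
$$

The priors $2\nu^+$ and $2\nu^-$ are supported on disjoint subsets of the grid, so their $W_1$ distance is at least $1/(CM)$. By (D.1), the corresponding distributions of the whole data set are at total variation distance $O(1/N)$. Le Cam's bound proves (3).

### D.3. From the perturbation to the regret

Some grid point has $|\nu|$-mass at least $(M+1)^{-4}$. Its Lagrange polynomial has degree $M$ in each variable, and the absolute values of its coefficients sum to at most $e^{CM}$. Indeed, the grid spacing is of order $1/M$ and $j!(M-j)!\ge(M/2e)^M$. It follows that some monomial of total degree $J\le4M$ has a $\nu$-integral of modulus at least $e^{-CM}$. Here $J\ge1$, since $\nu(B)=0$.

Let $b\ge1$ bound the absolute values of all coordinates on $B$. Starting from $\rho_0=\nu$, we build this monomial one factor at a time, obtaining $\rho_{j+1}$ from $\rho_j$ by multiplying by some $\theta_k/b$. Then $\|\rho_j\|\le1$ and $\|F_{\rho_J}\|_*\ge e^{-CM}$.

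Put $a_j=\max(\|F_{\rho_j}\|_*,N^{-1/2})$. By (D.1) and $M=o(\log N)$, we have $a_J/a_0\ge N^{1/4}$. Some step therefore satisfies
$$
a_{j+1}/a_j\ge\lambda:=N^{1/(16M)}.
$$
Let $\theta_k$ be the coordinate used at this step, and set $\rho=N^{-1/2}\rho_j/a_j$. Since $\lambda>1$, we have $a_{j+1}=\|F_{\rho_{j+1}}\|_*$. Hence
$$
\|\rho\|\le1,\qquad \|F_\rho\|_*\le N^{-1/2},\qquad \|F_{\theta_k\rho}\|_*\ge\lambda N^{-1/2}.
$$

Define priors $G_\pm$ by taking $\rho^\pm/8$ and placing the remaining mass at $\theta^0$. Then $F_0/2\le F_{G_\pm}\le CF_0$. Using $|\rho(B)|\le N^{-1/2}$, we also get
$$
\|F_{G_+-G_-}\|_*\le\frac1{4\sqrt N},\qquad \|F_{\theta_k(G_+-G_-)}\|_*\ge\frac{\lambda-b}{8\sqrt N}.\tag{D.2}
$$

The $\chi^2$ divergence between $F_{G_+}$ and $F_{G_-}$ is thus at most $1/(8N)$. The two distributions of $(\mathbf y_1,\dots,\mathbf y_N)$ have $\chi^2$ divergence at most $e^{1/8}-1$, and hence total variation distance below $1/2$. On the other hand, (C.1) and (D.2) give
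$$
\|\bar\theta_{k,G_+}-\bar\theta_{k,G_-}\|_{L^2(F_0)}\ge\frac{\lambda-3b}{C\sqrt N}.
$$

Regard $\hat\theta_k$ as a function of $\mathbf y_0$ that is estimated from the other $N$ individuals. By (2),
$$
R_k(\hat\theta,G_\pm)\ge\tfrac12\,\mathbb E\|\hat\theta_k-\bar\theta_{k,G_\pm}\|^2_{L^2(F_0)}.
$$
Since $\lambda\to\infty$, Le Cam's bound shows that one of these two regrets is at least
$$
\frac{\lambda^2}{CN}=\frac1{CN}\exp\Big\{\frac{\log N}{8M}\Big\}.
$$
This is (4), after adjusting $\kappa$. $\Box$
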